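# The Best Relaxation Factor for SOR on Mangasarian's Random Linear Programs

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Mangasarian tested his projected SOR method for linear programming on matrices with independent entries of positive mean. The relaxation factors $\omega$ that he found by trial were all below 1. We determine the best factor for these problems when there are $m$ constraints and $n$ variables, $m/n\to\gamma\in(0,1)$, the entries have a finite fourth moment, and the perturbation parameter is below its exactness threshold. The convergence factor $\rho$, taken in the worst case over starting points, is found to leading order uniformly in $\omega$. For fixed $\omega$, $1-\rho$ is asymptotically an explicit multiple of $m^{-2}$ that does not depend on $\gamma$. The best $\omega$ and its value of $1-\rho$ are explicit multiples of $m^{-1}$, whose form changes at $\gamma=3/2-\sqrt2$. From a suitable start, no schedule of factors and sweep directions halves the error in fewer than order $m$ sweeps. For $\gamma>1$, fixed $\omega$ and sub-Gaussian entries, unprojected sweeps instead contract at a rate independent of the dimension.

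**Key Words:** Linear program, SOR methods, under-relaxation, Kaczmarz method, random matrices.

## 1. Introduction

Our subject is the speed of Mangasarian's method (Ref. 1) for the linear program

$$\text{Minimize } p^Tx\qquad\text{subject to } Ax\ge b, \tag{1}$$

where $A$ is $m\times n$. The method adds $\frac\varepsilon2x^Tx$ to the objective and applies projected successive over-relaxation (SOR) to the dual problem

$$\underset{u\ge0}{\text{Minimize}}\ \tfrac12u^TAA^Tu-(\varepsilon b+Ap)^Tu . \tag{2}$$

The primal point is $x=\varepsilon^{-1}(A^Tu-p)$. The test matrices of Ref. 1 have independent entries, uniform on $[-100,400]$. The relaxation factors chosen for them after experiment lie between $0.1$ and $0.8$, and $0.5$ is suggested as a first guess. We ask why under-relaxation is called for on these problems, and how much of it is best.

Let the entries have mean $\mu>0$, variance $\sigma^2>0$ and a finite fourth moment, and let $m/n\to\gamma\in(0,1)$. We show that, for every $\varepsilon$ below the exactness threshold, the convergence factor of sweeps in a fixed direction satisfies

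$$1-\rho\sim\frac{2\pi r}{m}\min\Big\{\frac{\delta^2}{\tau},\frac{\tau}{1+\tau^2}\Big\} \tag{3}$$

in probability, uniformly in $0<\omega<2$, where

$$r=\frac{\sigma^2}{\mu^2},\qquad \delta=1-\sqrt\gamma,\qquad \tau=\frac{\pi(1+r)(2-\omega)}{m\omega}. \tag{4}$$

Every fixed $\omega$ therefore loses a factor of order $m$ against the best one. The reason is that the mean puts a multiple of the matrix of ones into $AA^T$. Its triangular part is a discrete integration operator, which makes smooth error components rotate with very little decay. Lowering $\omega$ damps them, but it slows the components at the bottom of the spectrum of $AA^T$. These two effects give the second and first terms of the minimum in (3).

The method converges (Ref. 2), and does so linearly (Ref. 3). The classical formula for the best $\omega$ requires a consistent ordering (Ref. 4), which these dense matrices lack. The explicit estimates available for general matrices (Refs. 5-6) are one-sided and do not locate the optimum.

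The closest work is that of Sun and Ye (Ref. 7); see also Ref. 8. They proved that Gauss-Seidel can be order $m^2$ times slower than random coordinate selection, using a matrix with equal off-diagonal entries. They remarked that other step sizes do not close this gap, and they observed numerically that a nonzero mean slows the cyclic method on random matrices. Ref. 9 extends their example to symmetric sweeps. Average-case results exist for Kaczmarz sweeps on isotropic data (Ref. 10) and for conjugate gradients on spiked matrices (Ref. 11). We know of no earlier determination of the SOR rate, or of the best $\omega$, for random matrices with nonzero mean. Our reduction to a small determinant is the usual device for low-rank perturbations (Ref. 12).

Section 2 treats a class of quadratic programs and also gives a lower bound for varying factors and directions. Section 3 applies these results to (1), obtaining (3), the best $\omega$, and the rate of alternating sweeps. Section 4 shows that the slowdown of unprojected sweeps disappears when $\gamma>1$. Section 5 compares the formulas with the runs in Ref. 1.

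As to notation, $e$ is a vector of ones, $*$ is the conjugate transpose, and $\mathrm i=\sqrt{-1}$. The Euclidean and spectral norms are written $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\|v\|_M^2=v^*Mv$. For matrices, $o(1)$ refers to the spectral norm as $m\to\infty$. The letters $c,C$ denote positive constants independent of $m$. We write $P=I-ee^T/m$, and $E$ is the strictly lower triangular matrix of ones.

## 2. Convergence Factors for a Class of Quadratic Programs

Consider the minimization of $\frac12u^TMu-q^Tu$ over $u\ge0$, where $M$ is symmetric positive definite and $\bar u=M^{-1}q>0$. Split $M=L+D+U$ into its strictly lower, diagonal and strictly upper parts.

**Algorithm 2.1** (Refs. 1-2) Given $u^0\ge0$ and $0<\omega<2$, choose $K^k\in\{L,U\}$ at each step and set

$$u^{k+1}=\big(u^k-\omega D^{-1}(Mu^k-q+K^k(u^{k+1}-u^k))\big)_+ .$$

The iterates converge to $\bar u$ (Ref. 2), so the projection is eventually inactive. From then on a sweep multiplies the error by $I-B^{-1}M$, where

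$$B=\frac D\omega+K^k=tD\pm S+\frac M2,\qquad t=\frac1\omega-\frac12,\qquad S=\frac{L-U}2 . \tag{5}$$

The plus sign belongs to $K^k=L$. Call the two iteration matrices $T_L$ and $T_U$. Since $S$ is skew, real vectors satisfying $B\Delta+Mv=-f$ also satisfy

$$\|v+\Delta\|_M^2-\|v\|_M^2=-2t\,\Delta^TD\Delta-2\Delta^Tf . \tag{6}$$

Thus $T_L$ and $T_U$ are contractions in the $M$-norm, and a run that starts close enough to $\bar u$ never uses the projection. Also $MT_U=(MT_L)^T$, so the two matrices are adjoint in the $M$-inner product.

The *convergence factor* is the supremum over $u^0$ of $\limsup_k\|u^k-\bar u\|^{1/k}$ (Ref. 13). By the preceding remarks, a fixed direction has factor $\rho_1$, the spectral radius of $T_L$. No sequence of directions has a factor above $\rho_2=\|T_L\|_M$, and alternating directions attain $\rho_2$.

Let $V_1$ and $V_2$ have the columns

$$\Big(\tfrac1{\sqrt m}\exp\tfrac{2\pi\mathrm ihj}m\Big)_{j=1}^m,\quad 0<|h|\le m^{1/4},\qquad\text{and}\qquad\Big(\sqrt{\tfrac2m}\cos\tfrac{\pi h(j-1/2)}m\Big)_{j=1}^m,\quad 1\le h\le m^{1/4},$$

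respectively. Each set of columns is orthonormal and lies in $e^\perp$. We call a sequence of matrices $M=ee^T+N$ of order $m\to\infty$ *regular* if the following hold, where $N_0$ is $PNP$ acting on $e^\perp$.

(i) $\|N\|$ is bounded, the eigenvalue distribution of $N$ tends to a law $\nu$, $\lambda_{\min}(N)\to a=\min\operatorname{supp}\nu>0$, and $D=dI+o(1)$ for a constant $d$.

(ii) $V^*\varphi(N_0)V=(\int\varphi\,d\nu)I+o(1)$ for $V=V_1,V_2$ and every polynomial $\varphi$.

By interlacing, $N_0$ also has limiting distribution $\nu$ and limiting smallest eigenvalue $a$. By polynomial approximation, (ii) extends uniformly to compact families of functions continuous on an interval containing the spectra. For $\operatorname{Re}\zeta<a$ and $0<\tau<\infty$ define

$$g(\zeta)=\int\frac{d\nu(x)}{x-\zeta},\qquad y(\zeta)=\zeta g(\zeta),\qquad s_j=\int x^{-j}d\nu(x),$$

$$\kappa_1(\tau)=\inf\big(\{a\}\cup\{\operatorname{Re}\zeta:\ y(\zeta)=\mathrm ih\tau\text{ for some integer }h\ne0\}\big),$$

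$$\kappa_2(\tau)=\sup\{\zeta\in(0,a):\ y(\zeta)<\tau^2/4\}.$$

Set $\kappa_1(\infty)=\kappa_2(\infty)=a$.

**Theorem 2.1** Let the sequence $M$ be regular. Let $\omega\in(0,2)$ depend on $m$ in such a way that $\tau_m=2\pi dt/m\to\tau\in[0,\infty]$. If $\tau>0$, then

$$td(1-\rho_j)\to\kappa_j(\tau),\qquad j=1,2 .$$

If $\tau=0$, then

$$\frac{td(1-\rho_1)}{\tau_m^2}\to\frac{s_2}{s_1^3},\qquad \frac{td(1-\rho_2)}{\tau_m^2}\to\frac1{4s_1}.$$

**Proof** Put $\ell=t+m$ and $X=(tD+S)/\ell$. The ratios $\theta_m=t/\ell$ and $m/\ell$ tend to limits $\theta$ and $\eta=1-\theta$, with $\tau=2\pi d\theta/\eta$. Since $\|L-E\|\le\|N\|_F=O(\sqrt m)$, the matrices $X$ are bounded.

Summing a geometric series shows that the Fourier vector of frequency $h\not\equiv0\pmod m$ is an eigenvector of $P(E-E^T)P$, with eigenvalue $-\mathrm i\cot(\pi h/m)$. On $e^\perp$ the matrix $PEE^TP$ is the inverse of the Laplacian of a path. It has the cosine vectors as eigenvectors, with eigenvalues $(2\sin\frac{\pi h}{2m})^{-2}$. Hence

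$$\frac{PSP}m=V_1\Lambda_1V_1^*+o(1),\qquad \frac{PEE^TP}{m^2}=V_2\Lambda_2V_2^*+o(1), \tag{7}$$

where $\Lambda_1=\operatorname{diag}(1/(2\pi\mathrm ih))$ and $\Lambda_2=\operatorname{diag}(1/(\pi h)^2)$.

*Step 1: only bounded roots matter.* We have $B=\ell X+M/2$ for $K^k=L$, and $X$ is nonsingular. So the eigenvalues of $T_L$ are $\lambda=(2\ell-z)/(2\ell+z)$, where $z$ runs through the roots of $\det(M-zX)$. Let $Mu=zXu$ with $\|u\|=1$. Then $\operatorname{Re}(1/z)=\theta_m\,u^*Du/u^*Mu$, which gives

$$\Psi(z):=\frac{\ell^2(1-|\lambda|^2)}{2t}=\frac{\operatorname{Re}z}{\theta_m|1+z/2\ell|^2}=\frac{|z|^2}{|1+z/2\ell|^2}\,\frac{u^*Du}{u^*Mu}. \tag{8}$$

We must find the least value of $\Psi$ over the roots. From $(e^Tu)e=zXu-Nu$ we get

$$|e^Tu|\le C(1+|z|)/\sqrt m . \tag{9}$$

Therefore $u^*Mu\le C\min\{1+|z|^2/m,\ m\}$. Use the first bound in (8) when $|z|\le\ell$, and the second when $|z|>\ell$. This gives $\Psi(z)\ge c\min\{|z|^2,m\}$. So roots with bounded $\Psi$ are bounded.

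*Step 2: limits of roots.* Define

$$\Omega=\{z:\theta d\operatorname{Re}z<a\},\qquad \chi(z)=\eta z\,g(\theta dz),\qquad \Sigma=\{z\in\Omega:\chi(z)\in2\pi\mathrm i\mathbb Z\setminus\{0\}\}.$$

The set $\Sigma$ is discrete in $\Omega$. We claim that, for large $m$, a given compact subset of $\Omega\setminus\Sigma$ contains no root, and a given neighborhood of a point of $\Sigma$ contains a root.

Let $J=P+(I-P)/m$. Then $J(M-zX)=(I-P)+P(N-zX)+O(1/m)$, uniformly for bounded $z$. In the decomposition $e^\perp\oplus\operatorname{span}(e)$, (7) gives

$$J(M-zX)=\hat F(z)+o(1),\qquad \hat F=\begin{pmatrix}F&F'\\0&1\end{pmatrix},\qquad F(z)=N_0-\theta dzI-\eta zV_1\Lambda_1V_1^*, \tag{10}$$

where $F'$ is bounded and affine in $z$. On compact subsets of $\Omega$, the resolvent $R=(N_0-\theta dzI)^{-1}$ is bounded for large $m$, and (ii) gives

$$\Gamma(z):=I-\eta z\Lambda_1V_1^*RV_1=I-\chi(z)\Lambda_1+o(1). \tag{11}$$

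On compact subsets of $\Omega\setminus\Sigma$, the diagonal matrix $I-\chi\Lambda_1$ has an inverse bounded uniformly in $m$. The same is then true of $\Gamma$. It is also true of $F$ and $\hat F$, because

$$F^{-1}=R+\eta zRV_1\Gamma^{-1}\Lambda_1V_1^*R .$$

This proves the first half of the claim.

Next take a small circle around a point of $\Sigma$. On this circle, the line segments joining the two sides of (10) and of (11), with the $o(1)$ terms omitted, consist of nonsingular matrices. Moreover $\det\hat F=\det(N_0-\theta dzI)\det\Gamma$, and the first factor has no zeros in the disk. By the argument principle, $\det(M-zX)$ has as many zeros in the disk as $\det(I-\chi\Lambda_1)$. This number is at least one, and the claim follows.

*Step 3: $\rho_1$ when $\theta>0$.* The matrix $Y=M^{-1}X$ is bounded and has eigenvalues $1/z$. The entries of $S$ are bounded, so $\|Y-\theta dM^{-1}\|_F=o(\sqrt m)$. Since $M$ also has limiting distribution $\nu$, it follows that $m^{-1}\operatorname{tr}Y^j\to(\theta d)^js_j$ for each $j$. The lower limit of the spectral radius of $Y$ is thus at least $\sup_j\theta d\,s_j^{1/j}=\theta d/a$. Hence some root has $|z|\le a/(\theta d)+o(1)$.

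In particular $\min\Psi$ is bounded. For bounded roots, (8) reads $\Psi=\operatorname{Re}z/\theta+o(1)$. By Steps 1 and 2, every limit point of minimizing roots lies in $\Sigma$ or outside $\Omega$, and every point of $\Sigma$ is a limit of roots. With $\zeta=\theta dz$, the equation defining $\Sigma$ becomes $y(\zeta)=\mathrm ih\tau$; if $\eta=0$, then $\Sigma$ is empty. Therefore $\min\Psi\to\kappa_1(\tau)/(\theta^2d)$. Since $1-\rho_1^2=2t\ell^{-2}\min\Psi\to0$, we obtain $td(1-\rho_1)\to\kappa_1(\tau)$.

*Step 4: $\rho_1$ when $\theta=0$.* Now $\Omega=\mathbb C$ and $\Sigma=\{2\pi\mathrm ih/s_1:h\ne0\}$. Let roots $z$ tend to a point of $\Sigma$, with unit eigenvectors $u$. By (9) and (10), $e^Tu\to0$ and $F(z)Pu=o(1)$. Thus

$$u=N_0^{-1}V_1v+o(1),$$

where $v=z\Lambda_1V_1^*u$ is bounded. By (ii), $1=s_2\|v\|^2+o(1)$ and $u^*Mu=s_1\|v\|^2+o(1)$. The last expression in (8) now gives $\Psi\to4\pi^2h^2ds_2/s_1^3$. By Steps 1 and 2, $\min\Psi$ tends to the value at $h=\pm1$. Since $\ell\sim m$, this is the assertion for $\rho_1$.

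*Step 5: $\rho_2$.* In (6) with $f=0$ we have $v=-M^{-1}B\Delta$, and hence

$$1-\rho_2^2=2t\,\|M^{-1/2}BD^{-1/2}\|^{-2}.$$

From (10) at $z=0$ we get $M^{-1}=(JM)^{-1}J=N_0^{-1}P+o(1)$. Also $B/\ell=\theta dI+\eta E/m+o(1)$ and $P(E+E^T)P=-P$. Together with (7), these give

$$\frac{\|M^{-1/2}B\|^2}{\ell^2}=\lambda_{\max}\Big(N_0^{-1/2}\big(\theta^2d^2I+\eta^2V_2\Lambda_2V_2^*\big)N_0^{-1/2}\Big)+o(1).$$

Let $1/z_m$ be the eigenvalue on the right. Then $z_m$ is the supremum of the $z>0$ for which

$$N_0-z\theta^2d^2I-z\eta^2V_2\Lambda_2V_2^*$$

is positive definite. If $z\theta^2d^2>a$, definiteness fails for large $m$. If $z\theta^2d^2<a$, it is equivalent to

$$z\eta^2\big\|\Lambda_2^{1/2}V_2^*(N_0-z\theta^2d^2I)^{-1}V_2\Lambda_2^{1/2}\big\|<1 .$$

By (ii), the left side tends to $z\eta^2g(z\theta^2d^2)/\pi^2$, which is zero if $\eta=0$ and strictly increasing in $z$ otherwise. So $z_m$ tends to $z_*=\kappa_2(\tau)/(\theta d)^2$ if $\theta>0$, and to $z_*=\pi^2/s_1$ if $\theta=0$. In both cases $1-\rho_2\sim tdz_*/\ell^2$, as required. ☐

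The next theorem lets $\omega$ vary from sweep to sweep and needs no regularity. Its hypothesis is unchanged by any reordering of the coordinates.

**Theorem 2.2** Given $0<\alpha\le\beta$, there are $C$ and $m_0$ with the following property. Let $m\ge m_0$, let $M=ee^T+N$ with $\alpha I\preceq N\preceq\beta I$, and let $\bar u>0$. Then there is a $u^0>0$, $u^0\ne\bar u$, such that for all choices of $K^j\in\{L,U\}$ and $\omega_j\in(0,2)$,

$$\|u^k-\bar u\|_M\ge\Big[1-C\Big(\sum_{j<k}\min\Big\{\frac{t_j}{m^2},\frac1{t_j}\Big\}\Big)^{1/2}\Big]\|u^0-\bar u\|_M,\qquad t_j=\frac1{\omega_j}-\frac12 .$$

**Proof** The matrix $Z=M^{-1}S$ is skew in the $M$-inner product. Let $w=\|Z\|_M$. Testing on the first Fourier vector gives

$$w\ge\big(\tfrac12\cot(\pi/m)-\beta\sqrt m\big)/\beta\ge cm .$$

There is a real $Z$-invariant plane $W$ on which $Z^2=-w^2I$ and $\|Zv\|_M=w\|v\|_M$. Take $u^0=\bar u+v^0$, with $0\ne v^0\in W$ so small that no run uses the projection.

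Define a comparison sequence in $W$, with the sign as in (5):

$$v^{j+1}=\begin{cases}v^j-(\pm Z+\tfrac12I)^{-1}v^j,&t_j\le m,\\ v^j,&t_j>m.\end{cases}$$

The first map is a Cayley transform of $\pm Z$, so $\|v^j\|_M=\|v^0\|_M$ for all $j$. Put $f^j=B_j(v^{j+1}-v^j)+Mv^j$.

If $t_j\le m$, then $f^j=t_jD(v^{j+1}-v^j)$. Since $\|v^{j+1}-v^j\|_M\le\|v^0\|_M/w$, we get $\|f^j\|\le C(t_j/m)\|v^0\|_M$.

If $t_j>m$, then $f^j=Mv^j=-SZv^j/w^2$. Since $\|S\|\le Cm$, we get $\|f^j\|\le C\|v^0\|_M$.

The difference $u^j-\bar u-v^j$ starts at zero and obeys (6) with $f=f^j$. Because $D\succeq I$, its squared $M$-norm grows in step $j$ by at most

$$\frac{\|f^j\|^2}{2t_j}\le C\min\Big\{\frac{t_j}{m^2},\frac1{t_j}\Big\}\|v^0\|_M^2 .$$

Summation and the triangle inequality finish the proof. ☐

## 3. The Random Linear Programs

Let the entries of $A$ be independent, with a fixed common law having mean $\mu>0$, variance $\sigma^2>0$ and a finite fourth moment. In this section $m/n\to\gamma\in(0,1)$. We shall see that, with probability tending to one, $A$ has positive row sums and full row rank. On that event the construction in Section 5 of Ref. 1 gives $b=Ae$ and $p=A^Te$.

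For feasible $x$ we have $p^Tx=e^TAx\ge e^Tb$, so the solutions of (1) are exactly the solutions of $Ax=b$. The point $\varepsilon^{-1}(A^Tu-p)$ is one of them if and only if $u$ equals

$$\bar u=e+\varepsilon(AA^T)^{-1}b .$$

This vector solves (2) if and only if it is nonnegative. The perturbation is therefore exact precisely for $\varepsilon\le\bar\varepsilon$, where

$$\bar\varepsilon=\sup\{\varepsilon:\bar u\ge0\}\in(0,\infty].$$

For $0<\varepsilon<\bar\varepsilon$ we have $\bar u>0$, and Section 2 applies to (2). The factors $\rho_1(\omega)$ and $\rho_2(\omega)$ do not depend on $\varepsilon$. The primal error is $\|x^k-\bar x\|=\varepsilon^{-1}\|u^k-\bar u\|_{AA^T}$, where $\bar x=A^T(AA^T)^{-1}b$.

With $r,\delta,\tau$ as in (4), put

$$\Phi_1(\tau)=\min\Big\{\frac{\delta^2}\tau,\frac\tau{1+\tau^2}\Big\},\qquad \Phi_2(\tau)=\frac{\psi(\tau^2/4)}\tau,\qquad \psi(y)=\begin{cases}\dfrac y{1+y}-\gamma y,&y\le\gamma^{-1/2}-1,\\[4pt] \delta^2,&\text{otherwise.}\end{cases}$$

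**Theorem 3.1** Under the above assumptions, for $0<\varepsilon<\bar\varepsilon$ and $j=1,2$,

$$\sup_{0<\omega<2}\left|\frac{m\,(1-\rho_j(\omega))}{2\pi r\,\Phi_j(\tau)}-1\right|\to0\qquad\text{in probability.}$$

Condition (ii) will come from the exchangeability of the rows, through the following lemma.

**Lemma 3.1** Let $F$ be real symmetric with $\|F\|\le1$ and $Fe=0$. Let $\Pi$ be a uniformly random permutation matrix. For $V=V_1,V_2$,

$$\mathbb E\Big\|V^*\Pi^TF\Pi V-\frac{\operatorname{tr}F}{m-1}I\Big\|_F^2\le Cm^{-1/2}.$$

**Proof** We have $\mathbb E\,\Pi^TF\Pi=(\operatorname{tr}F)P/(m-1)$, and there are $O(m^{1/2})$ entries. It suffices to show that each entry has variance $O(1/m)$.

An entry has the form $\phi=v^*Fv'$, where $v$ and $v'$ are two columns of $\Pi V$. Their coordinates are $O(m^{-1/2})$. Exchanging coordinates $j$ and $l$ changes $\phi$ by an amount $\Delta_{jl}$ with

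$$|\Delta_{jl}|^2\le\frac Cm\Big(|(Fv)_j|^2+|(Fv)_l|^2+|(Fv')_j|^2+|(Fv')_l|^2+\frac1m\Big).$$

Thus $\sum_{j,l}|\Delta_{jl}|^2\le C$. The random transposition walk has spectral gap $2/m$ (Ref. 14), which gives $\operatorname{Var}\phi\le\frac1{4m}\sum_{j,l}\mathbb E|\Delta_{jl}|^2\le C/m$. ☐

**Proof of Theorem 3.1** Write $A=\mu ee^T+\sigma G$ and $P_n=I-ee^T/n$. We use three known facts, each holding in probability.

(a) The eigenvalue distribution of $GG^T/n$ tends to the Marchenko-Pastur law with ratio $\gamma$, and $\|G\|^2/n\to(1+\sqrt\gamma)^2$ (Ref. 15).

(b) $\lambda_{\min}(GP_nG^T/n)\to(1-\sqrt\gamma)^2$ (Ref. 16).

(c) The row averages of $G_{jl}$ and of $G_{jl}^2$ tend to $0$ and $1$, uniformly over the rows (Ref. 17, Lemma 2).

Let $H$ be the diagonal matrix of row averages of $A$. By (c), $H=\mu I+o(1)$. Algorithm 2.1 is invariant under positive diagonal scaling of the variables and positive scaling of the objective. We may therefore replace $AA^T$ by

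$$M=\frac1nH^{-1}AA^TH^{-1}=ee^T+N,\qquad N=\frac{\sigma^2}nH^{-1}GP_nG^TH^{-1}. \tag{12}$$

By (a)-(c), condition (i) holds in probability, with $d=1+r$, $a=r\delta^2$, and $\nu$ the Marchenko-Pastur law dilated by $r$. In particular the row sums are positive and the rows are independent, with probability tending to one.

The law of $N$ is invariant under simultaneous permutations of rows and columns, also on the event that $\|N\|$ is below a given constant. Lemma 3.1, applied to multiples of $\varphi(N_0)P$, gives (ii) in probability for each monomial $\varphi$. Hence every subsequence has a further subsequence along which $M$ is almost surely regular. This event does not involve $\omega$. So it suffices to prove the asserted asymptotics for a regular sequence and an arbitrary sequence of factors with $\tau_m\to\tau\in[0,\infty]$.

The quadratic equation for the Marchenko-Pastur transform (Ref. 15) can be written

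$$\frac\zeta r=\frac y{1+y}-\gamma y=1+\gamma-\sqrt\gamma\Big(w+\frac1w\Big),\qquad w=\sqrt\gamma\,(1+y). \tag{13}$$

Since $y\to-1$ at infinity, $\zeta\mapsto y(\zeta)$ is a bijection from the complement of $\operatorname{supp}\nu$ onto $0<|1+y|<\gamma^{-1/2}$. Expanding (13) at zero gives $s_1=1/(r(1-\gamma))$ and $s_2=1/(r^2(1-\gamma)^3)$. Thus $s_2/s_1^3=r$.

The equation $y(\zeta)=\mathrm ih\tau$ has a solution exactly when $1+h^2\tau^2<1/\gamma$, and then

$$\operatorname{Re}\zeta=\frac{rh^2\tau^2}{1+h^2\tau^2}.$$

If this expression is less than $a=r\delta^2$, then $1+h^2\tau^2<1/(1-\delta^2)<1/\gamma$, so the solution exists. Therefore

$$\kappa_1(\tau)=r\min\Big\{\delta^2,\frac{\tau^2}{1+\tau^2}\Big\}.$$

On $(0,a)$ the function $y$ increases from $0$ to $\gamma^{-1/2}-1$, so $\kappa_2(\tau)=r\psi(\tau^2/4)$. Substituting these values and $td=m\tau_m/2\pi$ into Theorem 2.1 gives the result in all cases. ☐

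**Corollary 3.1** Under the assumptions of Theorem 3.1, the following limits hold in probability. For fixed $\omega$,

$$m^2(1-\rho_1)\to2\pi^2r(1+r)\frac{2-\omega}\omega,\qquad \frac{1-\rho_2}{1-\rho_1}\to\frac{1-\gamma}4 .$$

Any minimizer $\omega_*$ of $\rho_1$ satisfies

$$m\omega_*\to\frac{2\pi(1+r)}{\tau_*},\qquad m\big(1-\rho_1(\omega_*)\big)\to\frac{2\pi r\,\tau_*}{1+\tau_*^2},$$

where

$$\tau_*=\begin{cases}1,&\gamma\le\frac32-\sqrt2,\\[2pt] \delta/\sqrt{1-\delta^2},&\gamma>\frac32-\sqrt2.\end{cases}$$

**Proof** For fixed $\omega$ we have $\tau\to0$, with $\Phi_1\sim\tau$ and $\Phi_2\sim(1-\gamma)\tau/4$.

The function $\Phi_1$ is continuous and vanishes at $0$ and $\infty$. It equals $\tau/(1+\tau^2)$ up to $\tau=\delta/\sqrt{1-\delta^2}$ and decreases afterwards. Its unique maximizer is therefore $\min\{1,\delta/\sqrt{1-\delta^2}\}$, which is $\tau_*$. The convergence in Theorem 3.1 is uniform, so maximizers and maxima converge. ☐

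**Remark 3.1** The constant for $\rho_1$ at fixed $\omega$ depends on the law of the entries only through $r$, and not at all on $\gamma$. It equals the constant that Theorem 2.1 gives for $N=rI$, the matrix of Ref. 7. The independence of $\gamma$ comes from the Marchenko-Pastur identity $s_2=rs_1^3$.

**Remark 3.2** Since $\psi(y)\le\min\{(1-\gamma)y,\delta^2\}$, we have $\max\Phi_2\le\frac12\delta\sqrt{1-\gamma}$. For $\gamma>\frac32-\sqrt2$, on the other hand, $\max\Phi_1=\delta\sqrt{1-\delta^2}$. So even when both methods are optimally tuned, the advantage of a fixed direction over alternation grows without bound as $\gamma\to1$.

**Corollary 3.2** Under the assumptions of Theorem 3.1 there is a $c>0$ such that the following holds with probability tending to one. For every ordering of the constraints there is a starting point from which no choice of directions and relaxation factors halves $\|x^k-\bar x\|$ in fewer than $cm$ sweeps. If all the factors are at least $\omega_0$, then at least $c\,\omega_0m^2$ sweeps are needed.

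**Proof** Apply Theorem 2.2 to (12). Each term of the sum there is at most $1/m$, and also at most $1/(\omega_0m^2)$. ☐

## 4. More Constraints Than Variables

For $m>n$ the matrix $A^TA$ still has one eigenvalue of order $m$ times the others. Nevertheless the slowdown found above does not persist. Let $D,L,U$ be the parts of $AA^T$. If $A\bar x=b$, an unprojected sweep for (2) multiplies $x-\bar x$ by

$$I-A^T(D/\omega+K)^{-1}A,\qquad K\in\{L,U\}. \tag{14}$$

This describes every sweep for consistent equality constraints (Ref. 1, Section 4). It also describes all late sweeps of any run on (2) whose limit is strictly positive.

**Theorem 4.1** Let the entries of $A$ be independent, with a fixed common sub-Gaussian law of mean $\mu>0$ and variance $\sigma^2>0$. Let $m/n\to\gamma\in(1,\infty)$ and fix $\omega\in(0,2)$. There is a $\rho_0<1$, independent of $m$, such that both matrices (14) have norm at most $\rho_0$ with probability tending to one.

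**Proof** The two matrices are transposes of each other, so take $K=L$. They are unchanged by row scaling. Replace $A$ by $\hat A=H^{-1}A/\sqrt n$, and let $D$ and $B$ now refer to the matrix $M=\hat A\hat A^T$ of (12). All estimates below hold with probability tending to one. As before, $H=\mu I+o(1)$, $\|G\|=O(\sqrt n)$ and $I\preceq D\preceq CI$.

We first show that $L_N$, the strictly lower part of $N$, is bounded. We have $GP_nG^T=GG^T-(Ge)(Ge)^T/n$. The strictly lower part of the last term has Frobenius norm at most $\|G\|^2$.

Split the strictly lower part of $GG^T$ dyadically. Level $j$ consists of blocks $G_IG_{I'}^T$, where $I$ and $I'$ are disjoint sets of at most $2^j$ rows. Different blocks on one level share no rows or columns. Conditionally on $G_{I'}$, the form $v^TG_IG_{I'}^Tv'$ is sub-Gaussian with parameter $C\|G_{I'}\|$ for unit vectors $v,v'$. A union bound over $\frac14$-nets of the two spheres gives

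$$\|G_IG_{I'}^T\|\le C\|G\|\big(2^{j/2}+\sqrt{\log m}\big)$$

with probability at least $1-m^{-2}$. There are fewer than $m$ blocks. Summing over the levels gives the bound $C\sqrt n(\sqrt m+\log^{3/2}m)=O(n)$. Hence $\|L_N\|\le C$.

A sweep sends an error $x$ to $x+\hat A^T\Delta$, where $B\Delta=-\hat Ax$. As in (6), it decreases $\|x\|^2$ by $2t\Delta^TD\Delta$. So it suffices to prove $\|x\|\le C\|\Delta\|$.

Write $x=\xi e/\sqrt n+x'$ with $x'\perp e$. The equation for $\Delta$ becomes

$$\xi e+\frac\sigma{\sqrt n}H^{-1}Gx'+E\Delta=-(D/\omega+L_N)\Delta . \tag{15}$$

Fix an integer $s$ with $\gamma(1-1/s)>1$. Divide the row indices into consecutive groups of length $s$, the last possibly shorter. Let $Q$ be the orthogonal projection that subtracts from each coordinate the average over its group. Then $Qe=0$. Each column of $E$ is constant on all groups but one, so $QE$ is block diagonal and $\|QE\|\le s$. Applying $Q$ to (15) gives

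$$\|QGx'\|/\sqrt n\le C\|\Delta\|+o(1)\|x'\| .$$

We now use Theorem 1.2(a) of Ref. 18, in the following special case. If $Q$ is a deterministic orthogonal projection and $\operatorname{rank}Q/n$ tends to a limit greater than 1, then the $n$th largest eigenvalue of $QGG^TQ/n$ tends to a positive number. It follows that $\|x'\|\le C\|\Delta\|$.

Finally $(E\Delta)_1=0$, so the first coordinate of (15) gives $|\xi|\le C\|\Delta\|$. ☐

**Remark 4.1** Theorem 4.1 says nothing about runs whose dual limit has zero components. The case $\gamma=1$ is not treated here.

## 5. Comparison with the Numerical Results

For entries uniform on $[-100,400]$ we have $r=25/27$. Corollary 3.1 gives $\omega_*\approx12.1/(\tau_*m)$, and at $\omega=0.5$ it gives $1-\rho_1\approx106/m^2$.

Table 1 evaluates our formulas on the four cases with $m<n$ in the table of six cases in Ref. 1. The predicted factor is obtained by solving (4) for $\omega$ at $\tau=\tau_*$, with $\gamma=m/n$. We made no new runs, and we assume that the values of $\varepsilon$ used there were below $\bar\varepsilon$.

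**TABLE 1**

| Case | $m$ | $n$ | $\omega$ used in Ref. 1 | Predicted best $\omega$ | $1-\rho_1$ from (3) at the $\omega$ used | Sweeps in Ref. 1 |
|---|---|---|---|---|---|---|
| 1 | 10 | 100 | 0.8 | 0.78 | 0.29 | 136 |
| 2 | 50 | 200 | 0.8 | 0.35 | 0.020 | 862 |
| 3 | 50 | 850 | 0.1 | 0.22 | 0.029 | 642 |
| 5 | 100 | 850 | 0.1 | 0.13 | 0.022 | 915 |

We draw three conclusions from the table.

(i) Every predicted factor is below 1. Each is within a factor of $2.4$ of the value found by trial, which Ref. 1 does not claim to be optimal.

(ii) In the three larger cases, the product of the last two columns lies between about 18 and 20. The predicted rates thus correspond to a similar reduction of the error, roughly eight decimal digits, in each of these runs.

(iii) The agreement is an illustration only. The dimensions are small, and the runs started at $u^0=0$. For that start $\rho_1$ is an upper bound on the asymptotic factor, and we have not proved that it is attained.
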